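# A classification of probability rules for quantum causal loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Born rule assigns no probabilities to a circuit with a causal loop. Two inequivalent replacements are in common use, Deutsch's fixed-point rule and post-selected teleportation, and both are postulated. We determine all rules that obey three principles shared by these two: outcomes can be coarse-grained, an unobserved channel can be moved across the point where the loop is closed, and separate loops are independent. Neither linearity nor continuity is assumed. On noisy loops, which form an open dense set, the solutions make up a single sequence indexed by a winding number $n\in\{1,2,\dots,\infty\}$. Post-selection is $n=1$ and Deutsch's rule is $n=\infty$. The computational power of a loop is therefore either PP or PSPACE. We also characterise the two ends of the sequence. Post-selection is the only rule that does not depend on where a cyclic causal model is cut, and the only one for which $p$-separation is sound. Deutsch's rule is forced if no loop is forbidden. Finally, in theories such as boxworld the sequence collapses to Deutsch's rule, and no cut-independent rule exists.

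## 1 Introduction

A causal model attaches mechanisms to the vertices of a directed graph. If the graph is acyclic, composing the mechanisms gives the probabilities of the observed variables. If it has a cycle, a further law is needed. This law determines which models are paradoxical, which independences can be read from the graph, and what a loop can compute.

The study of closed timelike curves has produced two main candidates. Deutsch [Deu91] requires the state on the loop to be a fixed point of the evolution around it. The second candidate closes the loop by post-selected teleportation [Sve11, Llo11]. The two disagree already for one classical bit. Allen [All14] constructed further families of theories and concluded that new criteria are needed to choose among them. Pinzani, Gogioso and Coecke [PGC19] gave compositional axioms that cover both candidates.

Ferradini, Gitton and Vilasini [FGV25a, FGV25b] built a general framework for cyclic causal models on the post-selection rule. They proved that its probabilities do not depend on the edges at which the cycles are cut. They also found a graphical criterion, $p$-separation, that is sound and complete for it. This raises the question of whether these are facts about causal loops or about one choice of rule. Another rule might be equally robust, admit more models, or restore $d$-separation. To decide this, one needs to know all the rules.

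**Contributions.** We classify the probability rules for finite-dimensional noisy loops. Let $(T_x)_x$ be the instrument describing one trip around the loop, and let $T=\sum_xT_x$. Our main result (Theorem 6) is that coarse-graining, sliding and independence hold exactly when

$$
P(x)=\frac{\operatorname{cyc}(T_xT^{\,n-1})}{\operatorname{cyc}(T^{\,n})}
$$

for one universal $n\in\{1,2,\dots,\infty\}$. Here $\operatorname{cyc}$ is the trace of a linear map. The principles make no reference to fixed points, entangled states or repeated histories. To our knowledge, no classification containing both standard rules was known.

We then prove converses to the two main results of [FGV25a]: cut-independence and the soundness of $p$-separation each force the post-selection rule. We also derive Deutsch's rule from the absence of paradoxes, and extend the analysis beyond quantum theory.

### 1.1 Structure of the paper

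Section 2 describes the results through an example.

- **Rules and their classification.** Section 3 states the principles and Section 4 gives their solutions.
- **Selecting a rule.** Section 5 characterises post-selection and Deutsch's rule.
- **Further results.** Section 6 treats general probabilistic theories. Section 7 compares our results with earlier work.

Section 8 discusses open questions. The proofs are in Appendices A and B.

### 1.2 Notation

All systems are finite-dimensional. We write $V_C$ for the real vector space of Hermitian operators of a system $C$. A *map* is a real-linear map between such spaces, and juxtaposition denotes composition. An *operation* is a completely positive map. We write $E\le F$ if $F-E$ is an operation.

Let $u=\operatorname{Tr}$, let $\omega$ be the maximally mixed state, and let $\Delta=\omega u$, with the systems determined by context. A *channel* is an operation $T$ with $uT=u$. An *instrument* $\mathbf T=(T_x)_x$ is a finite family of operations whose sum, denoted $T$, is a channel.

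An operation $E$ is *noisy* if $E\ge\varepsilon\Delta$ for some $\varepsilon>0$. Equivalently, its Choi matrix is positive definite, so the noisy operations form the interior of the cone of operations. A channel $T$ on $C$ is *primitive* if $T^n\to\Pi:=\tau u$ for a full-rank state $\tau$. Noisy channels are primitive (Lemma 14).

For a map $E:V_C\to V_C$, let $\operatorname{cyc}(E)$ be its trace as a linear map. This is the self-cycle composition of [FGV25a]. It satisfies $\operatorname{cyc}(AB)=\operatorname{cyc}(BA)$ and $\operatorname{cyc}(\Delta)=1$. For an operation with Kraus operators $K_i$,

$$
\operatorname{cyc}(E)=\sum_i|\operatorname{Tr}K_i|^2\ge0 .
$$

For $g$ in a finite abelian group $\Gamma$, the classical shift on $\mathbb C^\Gamma$ is $J_g(\rho)=\sum_s\langle s|\rho|s\rangle\,|s+g\rangle\langle s+g|$. Finally, $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$.

## 2 Overview of the main results through an example

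This section is informal.

**A noisy grandfather paradox.** A bit travels around a loop. On each trip it is flipped with probability $(1-\lambda)/2$, where $|\lambda|<1$. An observed variable $x\in\mathbb Z_2$ records whether the flip occurred:

$$
T_x=\tfrac12\big(1+(-1)^x\lambda\big)J_x . \tag{1}
$$

Under post-selection the flip never occurs, since it contradicts itself. Under Deutsch's rule it occurs with its usual probability.

There are rules in between. Join $n$ copies of the circuit in a ring, post-select on the consistency of the ring, and observe one copy. The probability of a flip is then

$$
P_n(1)=\frac{1-\lambda}{2}\cdot\frac{1-\lambda^{n-1}}{1+\lambda^n}. \tag{2}
$$

At $\lambda=1/2$ these values are $0,\frac1{10},\frac16,\dots$, and they increase to Deutsch's value $\frac14$.

**Why there is nothing else.** Coarse-graining forces $P(x)=\operatorname{cyc}(T_x\Phi_T)$ for a map $\Phi_T$ that may depend arbitrarily on $T$. Moving channels across the cut forces $\Phi_T$ to be a polynomial in $T$.

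The main step is to show that the coefficients can be taken nonnegative, once $\lim T^n$ is allowed as a term. We do this by passing to equivalent loops on larger systems, where any other polynomial would predict a negative probability. The rule is thus an average over ring sizes, and independence leaves only one size.

## 3 Probability rules for causal loops

### 3.1 Loops and rules

**Definition 1 (Loop).** A *loop* on $C$ is an instrument $\mathbf T$ from $C$ to $C$. It is noisy, or primitive, if its total channel $T$ is.

Loops arise in two ways. A causal model in the sense of [FGV25a] has a Hilbert space on each edge and a channel at each unobserved vertex. Each observed vertex performs a measurement and sends the outcome to its children. A *cut* is a set of edges whose removal leaves an acyclic graph. Composing the mechanisms along the remaining edges gives a loop on the tensor product of the cut edges, where $x$ lists all observed outcomes.

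In a time-travel circuit, the looping system meets an ordinary system $R$ in a state $\rho$ through a unitary $U$. Measuring $R$ afterwards with a POVM $(M_x)$ gives the loop

$$
T_x(\sigma)=\operatorname{Tr}_R[(M_x\otimes\mathbb 1)U(\rho\otimes\sigma)U^\dagger].
$$

**Definition 2 (Probability rule).** A *rule* $P$ has a *domain*, which is a class of channels $C\to C$, over all systems $C$, containing the noisy ones. It assigns a distribution $P(\,\cdot\,|\mathbf T)$ to every loop whose total channel is in the domain.

Loops outside the domain are those that the rule regards as paradoxical. The definition assumes that two implementations of the same instrument give the same predictions.

**Definition 3 (Principles).** Each identity below is required whenever the channels of the loops involved, and $S$, are in the domain.

- **Coarse-graining.** For every function $f$ on outcomes, the loop $T'_y=\sum_{f(x)=y}T_x$ satisfies $P(y|\mathbf T')=\sum_{f(x)=y}P(x|\mathbf T)$.
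- **Sliding.** For an instrument $\mathbf A:C\to C'$ and a channel $B:C'\to C$, we have $P(x|B\mathbf A)=P(x|\mathbf AB)$.
- **Locality.** For a loop $\mathbf T$ and a channel $S$ on another system, $P(x|\mathbf T\otimes S)=P(x|\mathbf T)$.
- **Independence.** For two loops, $P(x,y|\mathbf T\otimes\mathbf S)=P(x|\mathbf T)P(y|\mathbf S)$.

A rule is *admissible* if it satisfies coarse-graining and sliding.

Coarse-graining says that records which have left the loop behave as ordinary data. Sliding says that an unobserved device can be placed at either end of the time machine. Locality says that an unobserved, disconnected loop has no effect. It follows from independence.

### 3.2 Examples of rules

**Definition 4 (Winding rules).** Put $Z_n=\operatorname{cyc}(T^n)$. Define

$$
P_n(x|\mathbf T)=\frac{\operatorname{cyc}(T_xT^{n-1})}{Z_n}\quad(n<\infty),\qquad
P_\infty(x|\mathbf T)=\operatorname{cyc}(T_x\Pi)=\operatorname{Tr}T_x(\tau).
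$$

The first is defined when $Z_n>0$, and the second when $T$ is primitive.

The rule $P_1$ is that of [FGV25a, Section 4.3], where a model with $Z_1=0$ is called inconsistent. The rule $P_\infty=\lim_nP_n$ is Deutsch's. Every $P_n$ satisfies all four principles, because $\operatorname{cyc}$ is linear, cyclic and multiplicative under tensor products.

None of coarse-graining, sliding and independence follows from the other two:

| Rule on noisy loops | The one that fails |
|---|---|
| $P(x)\propto\operatorname{cyc}(T_x)^2$ | coarse-graining |
| $P(x)=\operatorname{Tr}T_x(\omega)$ | sliding |
| $P(x)\propto\operatorname{cyc}(T_x+T_xT)$ | independence |

## 4 Classification of probability rules

### 4.1 The winding number theorem

Admissibility alone determines the form of the rule on each noisy loop.

**Theorem 5 (Admissible rules are averages over windings).** Let $P$ be admissible and let $T$ be a noisy channel. There is a probability distribution $w$ on $\overline{\mathbb N}$ such that every loop $\mathbf T$ with total channel $T$ satisfies

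$$
P(x|\mathbf T)=\sum_{n\in\overline{\mathbb N}}w_nP_n(x|\mathbf T). \tag{3}
$$

The weights can vary with $T$. For example, any weights that depend only on the sequence $(Z_n)$ define an admissible rule on noisy loops. The other two principles remove this freedom.

**Theorem 6 (Classification).** Consider rules on the domain of noisy channels.

1. A rule is admissible and local if and only if (3) holds with a single distribution $w$ for all loops. This distribution is unique.
2. A rule is admissible and satisfies independence if and only if it equals $P_n$ for some $n\in\overline{\mathbb N}$.

The local admissible rules thus form a simplex whose extreme points are the winding rules. A rule with a larger domain can be restricted to noisy loops, so the theorem also constrains every such rule. Both theorems are proved in Appendix A.

### 4.2 Consequences

Every loop is a limit of the noisy loops $T^\varepsilon_x=((1-\varepsilon)\,\mathrm{id}+\varepsilon\Delta)T_x$. Call $P$ *stable* at $\mathbf T$ if $P(\,\cdot\,|\mathbf T^\varepsilon)\to P(\,\cdot\,|\mathbf T)$ as $\varepsilon\to0$.

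**Corollary 7 (Noiseless loops).** Suppose that $P=P_n$ on noisy loops and that $P$ is stable at $\mathbf T$. If $n<\infty$ and $Z_n>0$, then $P(x|\mathbf T)=P_n(x|\mathbf T)$. If $n=\infty$, then $P(x|\mathbf T)=\operatorname{Tr}T_x(\tau)$ for some fixed state $\tau$ of $T$.

Post-selection gives a polynomial-time quantum computer the power of PP [Aar05, Llo11]. Deutsch's rule gives it the power of PSPACE [AW09]. Under our principles, these are the only possibilities.

Consider polynomial-time uniform families of circuits that implement noisy loops with a binary outcome. The circuits use Hadamard, Toffoli and NOT gates, ancillas, basis measurements and discarding.

**Corollary 8 (Computational dichotomy).** Under an admissible rule satisfying independence, the class of languages decided with bounded error by these families is PP if the winding number is finite, and PSPACE if it is infinite.

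## 5 Selecting a probability rule

The results of this section are proved in Appendix B.

### 5.1 Cut-independence

A causal graph has no preferred cut. Call a rule *cut-independent* if, for each causal model, the loops obtained from its different cuts are either all outside the domain, or all inside it with the same distribution. The rule $P_1$ has this property [FGV25a]. The converse needs no assumption of noise, stability or locality.

**Theorem 9 (Uniqueness and maximality of post-selection).** Let $P$ be cut-independent and satisfy coarse-graining. Then every loop in its domain has $\operatorname{cyc}(T)>0$ and $P(x|\mathbf T)=P_1(x|\mathbf T)$.

In particular, no such rule can include even one of the models that [FGV25a] excludes.

### 5.2 A converse to the $p$-separation theorem

Given a cut of a graph, form an acyclic graph by replacing each cut edge $v\to v'$ with $v\to t\leftarrow r\to v'$, using new vertices $t,r$. Vertex sets $V_1,V_2$ are *$p$-separated* by $V_3$ if, for some cut, they are $d$-separated in this graph by $V_3$ together with all the vertices $t$. For observed vertices, $p$-separation implies conditional independence under $P_1$ [FGV25a].

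We call a separation criterion *sound for $P$* if it implies conditional independence under $P$ for every model and every cut that give a noisy loop.

**Theorem 10 ($p$-separation determines the rule).** Let $P$ be admissible. Then $p$-separation is sound for $P$ if and only if $P=P_1$ on noisy loops. Moreover, $d$-separation is not sound for $P$. Both statements remain true if soundness is required only for inclusion-minimal cuts.

The failure of $d$-separation on cyclic graphs therefore cannot be repaired by choosing another admissible rule.

### 5.3 Deutsch's rule

A rule *preserves priors* if $P(x|\mathbf T)=p_x$ for each noisy loop of the form $T_x=p_xU_x$, where the $U_x$ are channels. This says that a coin keeps its bias when it is used to choose what happens on the loop. The rule $P_\infty$ has this property.

**Theorem 11 (Two characterisations of Deutsch's rule).** Let $P$ be admissible.

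1. If $P$ preserves priors, then $P=P_\infty$ on noisy loops.
2. If $P$ is local and is defined on all loops, then $P=P_\infty$ on all primitive loops.

Admissible rules that satisfy independence and are defined on all loops exist.

Deutsch's consistency condition was designed to avoid paradoxes. Part 2 shows that, on primitive loops, it is the only local admissible way to do so.

## 6 Causal loops beyond quantum theory

Cyclic causal models have also been considered in general probabilistic theories, with the probability rule left unspecified [VC22]. The construction of [FGV25a] does not cover these theories in general. We show that there is an obstruction.

**Definition 12 (Theory).** A *theory* assigns a finite-dimensional real vector space $V_C$ to each system. To each pair of systems it assigns a closed convex cone of linear maps, called operations. We require the following.

1. Identities and composites of operations are operations. There is a trivial system $I$ with $V_I=\mathbb R$, whose operations are the nonnegative numbers.
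2. Each system has operations $u:C\to I$ and $\omega:I\to C$ with $u\omega=1$, both equal to $1$ on $I$. The functional $u$ is strictly positive on nonzero operations $I\to C$. Each $\Delta=\omega_{C'}u_C$ is an interior point of its cone.
3. Any systems $C_1,\dots,C_k$ have a *flagged sum* $C'$, with channels $\iota_j:C_j\to C'$ and operations $\pi_j:C'\to C_j$. These satisfy $\pi_j\iota_j=\mathrm{id}$, $\pi_i\iota_j=0$ for $i\ne j$, and $\sum_ju\pi_j=u$.

Channels, noise, loops and admissible rules are defined as before. In quantum theory the flagged sum is the direct sum of Hilbert spaces, with block inclusions and compressions. Classical probability theory is another example. So is the theory of all polytopal state spaces and all positive maps.

**Theorem 13 (Dichotomy for general theories).** Every theory falls into exactly one of two cases.

1. Every operation $E:C\to C$ has $\operatorname{cyc}(E)\ge0$. Then all the $P_n$ are admissible rules on noisy loops, and Theorem 5 holds.
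2. Some operation has $\operatorname{cyc}(E)<0$. Then $P_\infty$ is the only admissible rule on noisy loops.

In the second case, no rule satisfies both coarse-graining and cut-independence on the two-vertex cycle. The latter means that

$$
P\big(x,y\,|\,(B_yA_x)_{x,y}\big)=P\big(x,y\,|\,(A_xB_y)_{x,y}\big) \tag{4}
$$

for all instruments $\mathbf A,\mathbf B$ for which both loops are noisy. In the first case, $P_1$ satisfies both.

**Example: boxworld.** The elementary system of boxworld [Bar07] has two binary measurements. Its states are $(1,a,b)$, where $a,b\in[-1,1]$ are their expectation values. Exchanging the outcome labels of both measurements is the channel $\operatorname{diag}(1,-1,-1)$, which has $\operatorname{cyc}=-1$. Every theory containing this relabelling falls into the second case.

## 7 Overview of relationships to other frameworks

1. **Gleason-type theorems.** Lemma 15 uses the additivity argument of Busch [Bus03], which Shrapnel, Costa and Milburn [SCM18] applied to instruments. They require the probability of an operation to be independent of the instrument containing it. That requirement excludes both $P_1$ and $P_\infty$. We allow arbitrary dependence on the total channel and determine what this dependence can be.

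2. **Categorical approaches.** Coarse-graining and sliding are operational forms of the naturality and sliding axioms for traces [JSV96]. The use of weakened trace axioms as common ground for the two standard rules is due to [PGC19]. Recent work on loops [FMV26, Car26] starts from the trace rule. Our concern is which rules the axioms allow.

3. **Other theories of time travel.** Allen's transition-probability theory [All14] has $P(x)\propto\operatorname{cyc}(T_x)+\operatorname{Tr}T_x(\mathbb 1)$. Its map $\Phi_T$ does not commute with a non-unital $T$, so it violates sliding by Lemma 16.

4. **Multiple histories.** Hauser and Shoshany [HS20] proposed finite cycles of histories in a classical particle model. Ralph and Myers [RM10] described Deutsch's rule by an infinitely unrolled circuit. The winding rules are quantum versions of these pictures. What is new is that they exhaust the possibilities.

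5. **Nonnegative matrices.** The move $BA\leftrightarrow AB$ is Williams' elementary strong shift equivalence [Wil73]. Realising small conjugations by such moves, as in Lemma 16, is an idea from the path method for positive matrices [BKR13]. Lemma 17 is in the spirit of state splitting and of shift arguments in positive realisation theory [BF04].

## 8 Discussion and outlook

Under the principles of Section 3, choosing a theory of noisy causal loops amounts to choosing a winding number. Cut-independence selects $1$, and freedom from paradox selects $\infty$. Three questions remain.

- **Noiseless loops.** Theorem 9 covers all loops, and Theorem 11(2) covers all primitive ones. The general classification reaches noiseless loops only through the stability assumption of Corollary 7. We have not classified the unstable extensions.
- **Several time machines.** Our rules treat all cut edges as one system. A rule that distinguishes several time machines could use non-cyclic covers of the graph. We do not know whether covers account for all such rules.
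- **Infinite dimensions.** Here $\operatorname{cyc}(T^n)$ may exist only for large $n$, or not at all. It would be useful to know which winding numbers survive on natural classes of channels.

## A Proofs of Sections 4 and 6

Sections A.1 and A.2 use only Definition 12, so they apply in every theory.

### A.1 Reduction to a polynomial

**Lemma 14.** If a channel $T$ on $C$ satisfies $T\ge\varepsilon\Delta$ with $0<\varepsilon<1$, then $T^n\to\Pi=\tau u$ for a normalised state $\tau$. Moreover, $T^n\ge\varepsilon\Delta$ for $n\ge1$, and $\Pi\ge\varepsilon\Delta$.

*Proof.* The normalised states form a compact set that spans $V_C$. Channels preserve this set, so they are uniformly bounded.

Write $T=\varepsilon\Delta+(1-\varepsilon)R$ with $R$ a channel. On $\ker u$ we have $T^n=(1-\varepsilon)^nR^n$, which tends to zero geometrically. Since $T\omega-\omega\in\ker u$, the states $T^n\omega$ converge to some $\tau$. Hence $T^n\to\tau u$. Finally, $T^n\ge\varepsilon\Delta T^{n-1}=\varepsilon\Delta$, and the cone is closed. ∎

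If $\operatorname{cyc}$ is nonnegative on operations, it follows that $Z_n\ge\varepsilon$ and $Z_n\to1$.

**Lemma 15.** Let $P$ satisfy coarse-graining and let $T$ be in its domain. There is a nonnegative function $\mu_T$ on $\{E:0\le E\le T\}$ such that $P(x|\mathbf T)=\mu_T(T_x)$ for all loops with total channel $T$. It is additive and monotone, and $\mu_T(tE)=t\mu_T(E)$ for $t\in[0,1]$.

If $T$ is noisy, there is a unique map $\Phi_T$ with $\mu_T(E)=\operatorname{cyc}(E\Phi_T)$. It satisfies

$$
\operatorname{cyc}(T\Phi_T)=1,\qquad \operatorname{cyc}(E\Phi_T)\ge0\quad\text{for every operation }E. \tag{5}
$$

*Proof.* Define $\mu_T(E)$ as the probability of the first outcome of the loop $(E,T-E)$. Merging all outcomes other than $x$ gives $P(x|\mathbf T)=\mu_T(T_x)$.

If $E+F\le T$, merging the first two outcomes of $(E,F,T-E-F)$ gives $\mu_T(E+F)=\mu_T(E)+\mu_T(F)$. Additivity and nonnegativity give monotonicity. Homogeneity follows for rational $t$ by additivity, and then for real $t$ by monotonicity.

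If $T$ is noisy, every operation $E$ satisfies $E/m\le T$ for large $m$. The formula $m\,\mu_T(E/m)$ extends $\mu_T$ to a nonnegative, additive and homogeneous function on the whole cone. The cone spans the space of maps, so this function extends uniquely to a linear functional. The trace pairing is nondegenerate, which gives $\Phi_T$. ∎

In this notation, sliding says that for channels $A,B$ with $BA$ and $AB$ in the domain,

$$
\mu_{BA}(BE)=\mu_{AB}(EB)\qquad(0\le E\le A). \tag{6}
$$

Taking $B$ unitary shows that an admissible quantum rule is invariant under unitary conjugations within its domain.

**Lemma 16.** Let $P$ be admissible.

1. Let $A:C\to C'$ be a noisy channel and let $B:C'\to C$ be a channel with $BA$ noisy. Then $AB$ is noisy and $\Phi_{BA}B=B\Phi_{AB}$.
2. For every noisy channel $T$, the map $\Phi_T$ is a real polynomial in $T$.

*Proof.* (1) If $A\ge\varepsilon\Delta$, then $AB\ge\varepsilon\Delta B=\varepsilon\Delta$. Equation (6) gives $\operatorname{cyc}(E\,\Phi_{BA}B)=\operatorname{cyc}(E\,B\Phi_{AB})$ for $0\le E\le A$. These $E$ include a neighbourhood of $A/2$, so the two maps are equal.

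(2) We use the double commutant theorem: a matrix that commutes with every matrix commuting with $T$ is a polynomial in $T$ [HJ91, Section 4.4]. The real case follows from the complex one by taking real and imaginary parts.

Let $X$ commute with $T$. Then $uX=uXT^n$ for all $n$, so $uX=uX\Pi$ is a multiple of $u$. After subtracting a multiple of the identity, we may assume that $uX=0$.

Fix $\delta>0$ so small that the noisy channel $D=(1-\delta)\,\mathrm{id}+\delta\Delta$ is invertible and $D^{-1}T$ is noisy. Put $g_t=\mathrm{id}+tX$. For small $t$, the maps

$$
A_t=D^{-1}g_t^{-1}T,\qquad B_t=g_tD
$$

are noisy and preserve $u$, so they are noisy channels. We have $B_tA_t=T$, and $A_tB_t=D^{-1}TD=:T'$ does not depend on $t$.

Part 1 gives $\Phi_Tg_tD=g_tD\Phi_{T'}$. At $t=0$ this reads $\Phi_TD=D\Phi_{T'}$. Substituting back gives $\Phi_Tg_tD=g_t\Phi_TD$, so $\Phi_T$ commutes with $X$. ∎

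### A.2 Positivity

The next lemma puts a prescribed number in front of the sequence $(\operatorname{cyc}(ET^n))_{n\ge0}$, at the cost of one slide.

**Lemma 17.** Let $T$ be a noisy channel and $E$ a noisy operation on $C$, and let $a\in\mathbb R$. Assume that $a>0$, or that the theory has an operation with negative $\operatorname{cyc}$. Then there are a noisy channel $A:C\to C'$, a channel $B:C'\to C$ that is surjective as a linear map, and a noisy operation $E'$ on $C'$, such that

$$
BA=T,\qquad BE'A=E,\qquad\operatorname{cyc}(E')=a .
$$

In particular, $T'=AB$ satisfies $\operatorname{cyc}(E'T'^{\,n+1})=\operatorname{cyc}(ET^n)$ for all $n\ge0$.

*Proof.* Choose an operation $N$ on a system $W$ as follows. If $a>0$, take $W=I$ and $N=1$. Otherwise take $\operatorname{cyc}(N)<0$. In both cases $b=(a-\varepsilon)/\operatorname{cyc}(N)$ is positive and bounded for small $\varepsilon>0$.

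Let $C'$ be a flagged sum of $C,C,W$, and set

$$
B=T\pi_1+\pi_2+\Delta\pi_3,\qquad
A=\tfrac12\iota_1+\varepsilon\Delta+\iota_2\big(\tfrac12T-\varepsilon B\Delta\big).
$$

Then $B$ is a channel with $B\iota_1=T$ and $B\iota_2=\mathrm{id}$. So $B$ is surjective and $BA=T$.

Since $T$ is noisy, $\frac12T-\varepsilon B\Delta$ is an operation for small $\varepsilon$. Thus $A\ge\varepsilon\Delta$. Also $uA=uBA=u$, so $A$ is a noisy channel. As $\varepsilon\to0$,

$$
\pi_1A=\tfrac12\mathrm{id}+O(\varepsilon),\qquad\pi_3A=O(\varepsilon).
$$

Define

$$
H=b\,\iota_3N\pi_3+\varepsilon\Delta,\qquad
F=(E-BHA)(\pi_1A)^{-1},\qquad
E'=H+\iota_2F\pi_1 .
$$

We have $BHA=O(\varepsilon)$, so $F\to2E$. Since $E$ is noisy, $F$ is an operation for small $\varepsilon$, and then $E'\ge\varepsilon\Delta$.

By construction, $BE'A=BHA+F\pi_1A=E$. Since $\pi_1\iota_2=0$, we have $\operatorname{cyc}(E')=b\operatorname{cyc}(N)+\varepsilon=a$. Finally,

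$$
\operatorname{cyc}\big(E'(AB)^{n+1}\big)=\operatorname{cyc}\big(BE'A\,(BA)^n\big)=\operatorname{cyc}(ET^n).\qquad∎
$$

**Proposition 18.** Let $P$ be admissible and let $T$ be a noisy channel on $C$. Let $L$ be any map on $V_C$ with $\operatorname{cyc}(L\Pi)>0$, and put $\ell_n=\operatorname{cyc}(LT^n)$ for $n\ge0$. Assume that all $\ell_n>0$, or that the theory has an operation with negative $\operatorname{cyc}$. Then $\operatorname{cyc}(L\Phi_T)\ge0$.

*Proof.* As $k\to\infty$,

$$
T^kLT^k\to\Pi L\Pi=\operatorname{cyc}(L\Pi)\,\Pi .
$$

The limit is noisy by Lemma 14. Fix $k$ such that $E^{(0)}=T^kLT^k$ is noisy, and put $m=2k$ and $T^{(0)}=T$. Then $\operatorname{cyc}(E^{(0)}T^n)=\ell_{n+m}$.

Apply Lemma 17 successively with $a=\ell_{m-1},\dots,\ell_0$. This gives noisy channels $T^{(j)}$ and noisy operations $E^{(j)}$ with

$$
\operatorname{cyc}\big(E^{(j)}(T^{(j)})^n\big)=\ell_{n+m-j}\qquad(n\ge0,\ 0\le j\le m). \tag{7}
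$$

By Lemma 16(2), $\Phi_{T^{(m)}}=f(T^{(m)})$ for a polynomial $f(z)=\sum_nf_nz^n$. The same polynomial works at every earlier stage. Indeed, write $T^{(j)}=BA$ and $T^{(j+1)}=AB$ as in Lemma 17. If $\Phi_{AB}=f(AB)$, then Lemma 16(1) gives

$$
\Phi_{BA}B=Bf(AB)=f(BA)B,
$$

and $B$ is surjective. By downward induction, $\Phi_T=f(T)$. Now (7) and (5) give

$$
\operatorname{cyc}(L\Phi_T)=\sum_nf_n\ell_n=\operatorname{cyc}\big(E^{(m)}\Phi_{T^{(m)}}\big)\ge0.\qquad∎
$$

### A.3 The classification

*Proof of Theorem 5.* Put $\Psi_n=T^{n-1}/Z_n$ and $\Psi_\infty=\Pi$. Since $\Psi_n\to\Psi_\infty$, these maps form a compact set in a finite-dimensional space. Their convex hull $\mathcal K$ is therefore compact.

Suppose that $\Phi_T\notin\mathcal K$. Then some affine functional is strictly positive on $\mathcal K$ and negative at $\Phi_T$. Both $\mathcal K$ and $\Phi_T$ lie in the hyperplane $\operatorname{cyc}(T\,\cdot\,)=1$. On this hyperplane the functional equals $\operatorname{cyc}(L\,\cdot\,)$ for some map $L$.

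Thus $\operatorname{cyc}(LT^n)>0$ for all $n\ge0$, $\operatorname{cyc}(L\Pi)>0$, and $\operatorname{cyc}(L\Phi_T)<0$. This contradicts Proposition 18. Hence $\Phi_T=\sum_nw_n\Psi_n$ for a probability distribution $w$, which is (3). ∎

*Proof of Theorem 6.* The "if" statements follow from Section 3.2, since admissibility and locality are preserved by mixtures with fixed weights.

*Existence of common weights.* Let $P$ be admissible and local. Give $\overline{\mathbb N}$ its one-point compactification topology. The set of probability distributions on it is weakly compact.

For noisy $T$, let $\mathcal W(T)$ be the set of $w$ for which (3) holds for all loops with total channel $T$. It is nonempty by Theorem 5. It is closed because $n\mapsto P_n(x|\mathbf T)$ is continuous on $\overline{\mathbb N}$.

Tensor products of noisy channels are noisy. Locality of $P$ and of each $P_n$ gives $\mathcal W(T\otimes S)\subseteq\mathcal W(T)$. Invariance under the swap unitary gives $\mathcal W(T\otimes S)\subseteq\mathcal W(S)$. So the sets $\mathcal W(T)$ have the finite intersection property, and some $w$ belongs to all of them.

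*Uniqueness.* For the loop (1) with $0<\lambda<1$, equations (2) and (3) give

$$
1-\frac{2P(1)}{1-\lambda}=(1+\lambda)\sum_{n<\infty}w_n\frac{\lambda^{n-1}}{1+\lambda^n}.
$$

Two distinct distributions $w,w'$ first differ at some finite $n$. Their right-hand sides then differ by $(w_n-w'_n)\lambda^{n-1}+O(\lambda^n)$, which is nonzero for small $\lambda$.

*Independence.* Let $\mathbf T$ be the loop (1) with $\lambda=1/2$, and put $p_n=P_n(1|\mathbf T)$. Independence for $\mathbf T\otimes\mathbf T$ gives $\sum_nw_np_n^2=(\sum_nw_np_n)^2$. Hence $p_n$ is constant on the support of $w$. By (2), $p_n$ is strictly increasing on $\overline{\mathbb N}$, so $w$ is a point mass. ∎

The same proof gives Theorem 6 for classical probability theory.

*Proof of Theorem 13.* In the first case, the proof of Theorem 5 applies unchanged, and $P_1$ satisfies (4) by cyclicity.

In either case, $P_\infty(x|\mathbf T)=uT_x\tau$ is a probability distribution. It is the limit of $\operatorname{cyc}(T_xT^{n-1})$, so $P_\infty$ is admissible.

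In the second case, Proposition 18 gives $\operatorname{cyc}(L\Phi_T)\ge0$ for every $L$ with $\operatorname{cyc}(L\Pi)>0$. This is impossible if $\Phi_T$ and $\Pi$ are linearly independent. By (5), $\Phi_T=\Pi$.

Still in the second case, suppose that a rule satisfies coarse-graining and (4). Taking $\mathbf B$ with one outcome shows that it is admissible on noisy loops, so it equals $P_\infty$ there.

On the flagged sum of two trivial systems, put $\sigma_x=\frac12(\iota_x+\omega)$ for $x=1,2$, and let $\bar\sigma$ be their average. Take $A_x=\frac12\sigma_x$ and $B_y=\pi_y$. Both loops in (4) are noisy. The two sides are $\frac12\pi_y\sigma_x$ and $\frac12\pi_y\bar\sigma$. The first depends on $x$ and the second does not, a contradiction. ∎

### A.4 The corollaries

*Proof of Corollary 7.* For finite $n$, the rule $P_n$ is continuous where $Z_n>0$. For $n=\infty$, take a limit point of the fixed states of $T^\varepsilon$. It is a fixed state of $T$, and stability gives the formula. ∎

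*Proof of Corollary 8.* By Theorem 6, the rule is $P_n$ on noisy loops. We use two known results. Bounded-error polynomial-time quantum computation with post-selection decides exactly PP [Aar05]. With a Deutsch loop it decides exactly PSPACE [AW09].

Let $n<\infty$. Then $P_n(x|\mathbf T)=P_1(x|\mathbf TT^{n-1})$. This distribution is produced by $n$ copies of the circuit and post-selected teleportation, so the class is contained in PP.

Conversely, take a post-selected computation with error at most $1/10$. Let $q(x,t)$ be its distribution, where $x$ is the answer and $t\in\{0,1\}$ is $0$ on success. For our gate set, $q(t=0)\ge2^{-\mathrm{poly}}$. Choose a power of two $M>n$ and put $T_x=q(x,0)J_0+q(x,1)J_1$ on $\mathbb C^{\mathbb Z_M}$. Then

$$
\operatorname{cyc}(T_xT^{n-1})=M\,q(x,0)\,q(t=0)^{n-1},
$$

so $P_n(x)=q(x|t=0)$. Passing to $\mathbf T^\varepsilon$ changes each displayed quantity by at most $Mn\varepsilon$. A sufficiently small $\varepsilon=2^{-\mathrm{poly}}$, which can be implemented exactly, keeps the error bounded.

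Let $n=\infty$. The upper bound is that of [AW09], and we adapt its construction for the lower bound. The loop holds an answer bit, which is observed, and a configuration of a polynomial-space machine. The machine is clocked so that it halts from every configuration. Each trip advances it by one step. On halting, the result is written to the answer bit and the machine restarts on the given input.

From any state, the bit is correct after $R=2^{\mathrm{poly}}$ trips and stays correct. The fixed state of $T^\varepsilon$ satisfies $\tau\ge(1-\varepsilon)^RT^R\tau$. The error is therefore at most $R\varepsilon$, which is small for a suitable $\varepsilon=2^{-\mathrm{poly}}$. ∎

## B Proofs of Section 5

*Proof of Theorem 9.* Let $\mathbf T$ be a loop in the domain, on a system of dimension $d$.

**Step 1: reduction to a classical loop.** Let $W_s$, for $s\in\Gamma=\mathbb Z_d^2$, be the Weyl operators, and let $|\phi\rangle$ be the standard maximally entangled state. Consider the causal model with edges

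$$
U\to L\to M\to U,\qquad R\to U,\qquad R\to M,\qquad L\to X,
$$

where only $X$ is observed. Its mechanisms are as follows.

- $R$ prepares $|\phi\rangle$.
- $L$ applies $\mathbf T$ and sends the outcome to $X$.
- $M$ measures the systems from $L$ and $R$ in the basis $(W_s\otimes\mathbb 1)|\phi\rangle$ and sends $s$ to $U$.
- $U$ reads $s$ and applies $W_s$ to the system from $R$.

The vertices $R,M,U$ perform ordinary teleportation, so cutting $L\to M$ gives the loop $\mathbf T$.

Now cut $M\to U$ instead. Let $K_{x,i}$ be Kraus operators of $T_x$. On input $s$, the probability of outcome $x$ and output $s+g$ is

$$
q(x,g)=d^{-2}\sum_i\big|\operatorname{Tr}(W_{s+g}^\dagger K_{x,i}W_s)\big|^2=d^{-2}\sum_i\big|\operatorname{Tr}(W_g^\dagger K_{x,i})\big|^2 .
$$

The resulting loop is $\Theta_x=\sum_gq(x,g)J_g$, and $q(x,0)=\operatorname{cyc}(T_x)/d^2$. By cut-independence, $\Theta$ is in the domain and $P(x|\mathbf T)=\mu_\Theta(\Theta_x)$.

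**Step 2: nonzero shifts have probability zero.** Consider a cycle $Y\to Z\to V\to Y$. The observed vertices $Y,Z$ measure in the basis $|s\rangle$, and $V$ applies $\Theta$. Put $Q_s(\rho)=\langle s|\rho|s\rangle\,|s\rangle\langle s|$.

Cutting $V\to Y$ gives the loop $(\Theta Q_zQ_y)_{y,z}$. Its elements vanish for $y\ne z$, so this event has probability zero. Cutting $Y\to Z$ gives $(Q_y\Theta Q_z)_{y,z}$. Both loops have total channel $\Theta$. Writing $q(g)=\sum_xq(x,g)$, we obtain

$$
0=\mu_\Theta\Big(\sum_{y\ne z}Q_y\Theta Q_z\Big)=\mu_\Theta\Big(\sum_{g\ne0}q(g)J_g\Big).
$$

Hence $\mu_\Theta(q(0)J_0)=1$. Since $\mu_\Theta(0)=0$, it follows that $\operatorname{cyc}(T)=d^2q(0)>0$. By Lemma 15,

$$
P(x|\mathbf T)=\mu_\Theta\big(q(x,0)J_0\big)=\frac{q(x,0)}{q(0)}=P_1(x|\mathbf T).\qquad∎
$$

*Proof of Theorem 10.* Soundness of $p$-separation for $P_1$ is proved in [FGV25a]. For the rest, assume that $p$-separation or $d$-separation is sound for $P$ on minimal cuts, and fix a noisy channel $T$.

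Take an unobserved vertex with a self-loop carrying $T$. Add a disjoint component consisting of the two cycles

$$
X\to N_1\to Y\to Y'\to X,\qquad X\to N_2\to Z\to Z'\to X,
$$

in which only $N_1,N_2$ are unobserved. The variables $Y',Z'$ take a single value, and $X$ is a uniform sign. Each $N_i$ flips the sign with probability $1/4$, and $Y,Z$ read their inputs. Cut the self-loop and the edges $N_1\to Y$ and $N_2\to Z$. This cut is minimal.

Every path from $Y$ to $Z$ passes through $Y'$ or $Z'$ as a non-collider, or contains $N_1\leftarrow X\to N_2$. This holds both in the graph and in the acyclic graph of the cut. So $Y$ and $Z$ are $d$-separated and $p$-separated by $\{X,Y',Z'\}$. By assumption, they are independent given $X$.

Let $\sigma_x$ be the output state of $N_i$ on input $x$, and let $\bar\sigma=\frac12\sum_x\sigma_x\otimes\sigma_x$. The loop of this cut is $T\otimes\mathbf S$, where

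$$
S_{xyz}(\rho)=\tfrac12\langle yz|\rho|yz\rangle\,\sigma_x\otimes\sigma_x,\qquad S=\bar\sigma u .
$$

It is noisy because $\bar\sigma$ has full rank. Let $w$ be weights given by Theorem 5 for $T\otimes S$. Since $S^2=S$ and $\operatorname{cyc}(S)=1$,

$$
P(x,y,z)=\tfrac12\big\langle yz\big|\,w_1\,\sigma_x\otimes\sigma_x+(1-w_1)\bar\sigma\,\big|yz\big\rangle .
$$

Given $X=x$, the mean of $YZ$ is $1/4$, while $Y$ and $Z$ each have mean $w_1x/2$. Conditional independence forces $w_1=1$. Thus $\Phi_{T\otimes S}=\mathrm{id}/\operatorname{cyc}(T)$.

Apply Lemma 16(1) with $A(\rho)=T(\rho)\otimes\bar\sigma$ and $B$ the partial trace. Then $BA=T$, $AB=T\otimes S$, and $B$ is surjective. So $\Phi_T=\mathrm{id}/\operatorname{cyc}(T)$, and $P=P_1$ on noisy loops.

It remains to show that $d$-separation fails for $P_1$ on a noisy loop. We use a noisy version of the parity example of [FGV25a]. Let independent uniform bits $X,Y$ be parents of a vertex with a self-loop. This vertex applies $\frac34J_{x+y}+\frac14J_{x+y+1}$ to the looping bit. The total channel is $\Delta$, and $X,Y$ are $d$-separated. Under $P_1$ they are uniform and agree with probability $3/4$, so they are dependent. ∎

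*Proof of Theorem 11.* **Part 1.** Let $T$ be noisy. For any channel $U$ and small $p>0$, we can write $T=pU+(1-p)U'$ with $U'$ a channel. Preservation of priors gives $\operatorname{cyc}(U\Phi_T)=1$.

Let $v\in\ker u$ and let $\varphi$ be any linear functional. Then $U=T+t\,v\varphi$ is a channel for small $t$, so $\varphi\Phi_Tv=0$. Thus $\Phi_T$ vanishes on $\ker u$. Being a polynomial in $T$, it maps $\tau$ to a multiple of $\tau$. So it is a multiple of $\Pi$, and (5) gives $\Phi_T=\Pi$.

**Part 2.** Let $\mathbf T$ be a primitive loop on $C$, and let $M=2k+1$ with $k\ge1$. On $C\otimes\mathbb C^{\mathbb Z_M}$, put $\iota_j(\rho)=\rho\otimes|j\rangle\langle j|$ and $\pi_j(\rho)=\langle j|\rho|j\rangle$. For channels $U_j$ on $C$, define the channel

$$
[U_0,\dots,U_{M-1}]=\sum_{j\in\mathbb Z_M}\iota_{j+1}U_j\pi_j .
$$

Each of its $M$ summands has $\mu$-value $1/M$. To see this, apply (6) with $B$ equal to this channel, $A=\sum_i\iota_i\pi_i$ and $E=\iota_j\pi_j$. Then $BA=AB=B$, while $BE$ and $EB$ are consecutive summands.

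We have $T\otimes J_1=[T,\dots,T]$. Locality and invariance under the unitary shift of $\mathbb Z_M$ give

$$
P(x|\mathbf T)=P(x|\mathbf T\otimes J_1)=M\,\mu_{[T,\dots,T]}(\iota_1T_x\pi_0).
$$

For a channel $R$, apply (6) with $B=\iota_jR\pi_j+\sum_{i\ne j}\iota_i\pi_i$. This replaces a consecutive pair $(U_{j-1},U_j)=(RU,U')$ by $(U,U'R)$, or conversely. If $R$ enters or leaves step $0$, the observed operation at that step changes in the same way.

By such moves, bring the channels of steps $1,\dots,k$ to the end of step $0$, and those of steps $k+1,\dots,2k$ to its start. The result is

$$
P(x|\mathbf T)=M\,\mu_{[T^M,\mathrm{id},\dots,\mathrm{id}]}\big(\iota_1\,T^kT_xT^k\,\pi_0\big).
$$

Put $p_x=\operatorname{Tr}T_x(\tau)$. Suppose that $p_x>0$, and let $0<\delta<1$. As $k\to\infty$,

$$
T^kT_xT^k-(1-\delta)p_xT^M\to\delta p_x\Pi ,
$$

which is noisy. So the difference is an operation for large $k$. The summand $\iota_1T^M\pi_0$ has $\mu$-value $1/M$, and Lemma 15 gives $P(x|\mathbf T)\ge(1-\delta)p_x$. Hence $P(x|\mathbf T)\ge p_x$ for every $x$. Both sides sum to one, so they are equal.

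**Existence.** The powers of any channel $T$ are bounded. So its eigenvalues lie in the closed unit disc, and those of modulus one have no nontrivial Jordan blocks. By Dirichlet's simultaneous approximation theorem, there is a sequence $n\to\infty$ along which $\lambda^n\to1$ for all eigenvalues $\lambda$ of modulus one.

Along every such sequence, $T^{n-1}$ has the same limit. Also, $Z_n$ tends to the number of these eigenvalues, counted with multiplicity, which is at least one. Thus $P=\lim P_n$ is well defined on every loop. Any finite set of channels admits a common sequence, so coarse-graining, sliding and independence pass to the limit. ∎
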